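# A DOUBLY LOGARITHMIC CHANNEL COUNT FOR RANDOMIZED SPECTRUM-BLIND SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A randomized spectrum-blind sampler must recover each fixed multiband signal with high probability. Sparse-graph-coded filter banks do so with many channels on one clock. We ask how few channels suffice when the *clocks* are drawn at random. Consider noiseless signals with at most $K$ bands that occupy a fixed fraction of the spectrum. Fix a total rate strictly between the Landau and Nyquist rates, and a failure probability in $(0,1)$. We prove that the minimum number of unfiltered uniform samplers is $\log_2\log K+O(1)$, and we attain it with a peeling decoder. A bank on a common clock needs $\Omega(\log K)$ channels, even if it is random. No bank of piecewise continuously differentiable filters can use fewer than $(1-o(1))\log\log K/\log\log\log K$ channels. The construction rests on an entropy inequality for the stopping sets of the aliasing graph.

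**Index Terms:** Spectrum-blind sampling, multirate sampling, stopping sets, peeling decoder.

## 1. INTRODUCTION

The cost of a sub-Nyquist receiver depends on its total sampling rate and on its number of channels. The rate is well understood. With a known frequency support, the threshold is the measure of that support, called the *Landau rate* [1]. A fixed sampler that must distinguish all signals with unknown support needs twice as much [2], although the Landau rate suffices for almost all signals [3].

Much less is known about the number of channels. The modulated wideband converter needs at least two per band [4], and the recent converter of [5] includes one reconstruction channel per band. Öçal, Li and Ramchandran [6] proposed a random sparse-graph-coded filter bank whose output is decoded by peeling. Its guarantee holds for each fixed signal, with high probability over the bank. All its channels share one clock, and their number is proportional to the number of spectral slices, which must be large enough to resolve the bands.

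The closest earlier attempts to use few channels are the multirate schemes of [7, 8]. They succeed in simulations with three sampling rates and a few bands, but come with no guarantee over all supports with a given number of bands. In the discrete setting, [9] combines several subsampling factors with peeling, for *random* supports of vanishing density.

We keep the probabilistic guarantee of [6] and move the randomness from the filters to the clocks. The sparse-graph code is then formed by aliasing alone, and its graph is a union of arithmetic progressions. Such a graph always has short cycles and small stopping sets, so the usual analysis of random graph ensembles does not apply. The question is whether one fixed spectrum can contain a stopping set for *most* choices of the clocks.

Our main result answers this question up to an additive constant in the number of channels. Let the signals have at most $K$ bands, occupying a fraction at most $\rho$ of the spectrum, and put

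$$\Lambda=1+\frac{\log K}{\log(2/\rho)}. \tag{1}$$

*Suppose that the total rate stays a fixed fraction of the Nyquist rate away from both the Landau and Nyquist rates, and that the failure probability is fixed in $(0,1)$. Then $\log_2\Lambda+O(1)$ unfiltered samplers are necessary and sufficient, uniformly in $K$ and $\rho$.* For fixed $\rho$ this is $\log_2\log K+O(1)$. To our knowledge, no doubly logarithmic bound was previously known. We also prove lower bounds for banks with filters, which show that a common clock costs exponentially more channels.

### 1.1. Organization and Notation

Section 2 gives the model and the main idea. Section 3 constructs the sampler, Section 4 proves the lower bounds, and Section 5 discusses what remains open.

We write $X(f)$ for the Fourier transform of $x(t)$, and $[N]=\{0,\dots,N-1\}$. The symbol $|\cdot|$ denotes cardinality or Lebesgue measure. Logarithms are to base 2, and $\operatorname{Ent}$ is Shannon entropy.

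## 2. MAIN IDEA AND FORMULATION

Normalize the Nyquist rate to 1. For $K\ge1$ and $0<\rho<1$, let $\mathcal B(K,\rho)$ consist of the complex finite-energy signals whose spectrum vanishes outside a union of at most $K$ intervals in $[0,1)$ of total length at most $\rho$. The locations and widths of the intervals are arbitrary and unknown.

### 2.1. Sampling Framework and Performance Criterion

A *bank* has $M$ channels. Channel $i$ has a response $H_i$ and a rate $B_i>0$, and outputs

$$y_i[n]=\int_0^1H_i(f)X(f)e^{j2\pi fn/B_i}\,df,\qquad n\in\mathbb Z.$$

The total rate is $\sum_iB_i$. Throughout, each $H_i$ is bounded and is continuously differentiable outside a finite set. This includes the piecewise constant filters of [6]. A channel is *plain* if $H_i(f)=e^{j2\pi f\tau_i}$, so that it simply records $x(\tau_i+n/B_i)$.

A *scheme* consists of a random bank, drawn independently of the signal, and a measurable decoder that sees the bank and its samples. Bounds on its channel count and rate must hold for every draw. Its failure probability is

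$$\mathbb P_F=\sup_{x\in\mathcal B(K,\rho)}\Pr(\widehat x\ne x).$$

### 2.2. The Obstruction Through an Example

Take two plain channels with zero delay. Tones at $u$, $u+B_1$, $u+B_2$ and $u+B_1+B_2$, with signs $+,-,-,+$, cancel in both channels. With $M$ plain channels, the same happens on a *cube* of at most $2^M$ frequencies. This is the cube construction of discrete tomography [10].

Now cut the spectrum into $K$ cells and occupy each with probability $\rho/2$. We expect this spectrum to contain a translate of any given cube as soon as $K(\rho/2)^{2^M}$ is large. That predicts a threshold near $M=\log\Lambda$, of the same form as in Szemerédi's cube lemma [11].

To attain this threshold we must rule out two other possibilities. A structured spectrum could be much worse than a random one, and peeling could stall on sets other than cubes. Lemma 1 excludes both.

### 2.3. Observation Model

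Cut $[0,1)$ into $N$ equal slices. For $u\in[0,1/N)$, define $\mathbf x(u)\in\mathbb C^N$ by $x_k(u)=X(u+k/N)$, and put $x_k(u)=0$ for $k\ge N$.

Consider a plain channel with delay $\tau$ and rate $b/N$, where $b$ is an integer. Up to normalization, its samples are the Fourier coefficients on $[0,b/N)$ of

$$\sum_{l\ge0}X(f+lb/N)\,e^{j2\pi(f+lb/N)\tau}.$$

Set $f=u+a/N$ and divide by $e^{j2\pi f\tau}$. For almost every $u$, the samples therefore determine

$$\sum_{l\ge0}x_{a+lb}(u)\,z^l,\qquad a\in[b],\qquad z=e^{j2\pi\tau b/N}. \tag{2}$$

We call the residue classes modulo $b$ in $[N]$ the *bins* of clock $b$. Each channel supplies one parity check per bin.

## 3. RANDOM-CLOCK SAMPLER DESIGN

The sampler has two stages. The first recovers most slices and reports the others as erased. The second fills in the erasures by peeling, as in [12].

### 3.1. Clock Ensemble

Fix $\epsilon,\delta\in(0,1)$. Let $L$ be the power of two in $[2/\epsilon,4/\epsilon)$. Let $w\ge L$ be a large power of two, depending only on $\epsilon$ and $\delta$. Define:

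- $N$, the least power of two that is at least $w^5K/\rho$;
- $s$, the least positive integer with $N^{2^{-s}}\le(2/\rho)^{1/2}$;
- $P=\lceil(\rho+2\epsilon)w^4\rceil+1$, and $L_i=2^iL$ for $1\le i\le s$.

Since $2/\rho\le N<2w^5K/\rho$, we have

$$2^s<\frac{4\log N}{\log(2/\rho)}\le4\Lambda(1+5\log w). \tag{3}$$

In particular $L_s\le4L\log N\le N$ for large $w$, so every $L_i$ divides $N$.

**Definition 1** (Random-clock ensemble). *All the following choices are independent, except that the range of the delays is set by $b_0$.*

- *Coarse stage. Draw $b_0$ uniformly from the integers in $[N/w^4,\ N/w^4+N/w^5)$. Use $P$ plain channels of rate $b_0/N$, with delays uniform on $[0,N/b_0)$.*
- *Peeling stage. For $1\le i\le s$, draw $b_i$ uniformly from the integers in $[N/L_i,\ 2N/L_i)$. Use one plain channel of rate $b_i/N$ and zero delay.*

**Theorem 1.** *For every $\epsilon,\delta\in(0,1)$ there is a choice of $w$ and a constant $C$ such that, for all $K$ and $\rho$, this ensemble has*

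$$M\le\log_2\Lambda+C,\qquad \sum_iB_i\le\rho+4\epsilon,\qquad \mathbb P_F\le\delta.$$

*Given the quantities (2), the decoder uses $O(MN)$ exact arithmetic operations and comparisons per vector $\mathbf x(u)$. The implied constant depends only on $\epsilon$ and $\delta$.*

The rate may be below $2\rho$ because, as in [6], the guarantee is for each signal separately. We prove the theorem in the next two subsections.

### 3.2. Reconstruction with Known Erasures

Suppose that all entries of $\mathbf x(u)$ outside a known set $D\subseteq[N]$ have been recovered. In the peeling stage, (2) gives the sum of the entries in each bin. Whenever a bin has exactly one unknown entry, we solve for it.

A nonempty set $T\subseteq[N]$ is a *stopping set* if no bin of any of $b_1,\dots,b_s$ contains exactly one element of $T$. If peeling stalls, the remaining unknowns form a stopping set. Thus peeling succeeds whenever $D$ contains none.

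**Lemma 1.** *For every fixed $D\subseteq[N]$,*

$$\Pr(D\text{ contains a stopping set})\le32L^2\,N^{2^{-s}}\,\frac{|D|}{N}.$$

*Proof.* Call the probability $p$, and assume $p>0$. Condition $\mathbf b=(b_1,\dots,b_s)$ on the event in question. For each remaining value of $\mathbf b$, fix a stopping set $T(\mathbf b)\subseteq D$. Given $\mathbf b$, let $V$ be uniform on $T(\mathbf b)$. Define the entropy deficits

$$\Delta_i=\log N-\operatorname{Ent}(V\mid b_1,\dots,b_i),\qquad 0\le i\le s.$$

Then $\Delta_s\le\log N$. Since $V\in D$, we also have $\Delta_0\ge\log(N/|D|)$. We show that forgetting one clock halves the deficit, up to an additive term.

The conditioned vector $\mathbf b$ is uniform on a fraction $p$ of its original range. Hence

$$\operatorname{Ent}(\mathbf b)=\sum_{h=1}^s\log(N/L_h)+\log p.$$

In the chain rule for $\operatorname{Ent}(\mathbf b)$, the $h$th term is at most $\log(N/L_h)$. Writing $b_{<i}=(b_1,\dots,b_{i-1})$, we get

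$$\operatorname{Ent}(b_i\mid b_{<i})\ge\log(pN/L_i). \tag{4}$$

Fix $i$. Order the elements of $T(\mathbf b)$ cyclically within each bin of $b_i$, and let $V'$ be the successor of $V$. The successor map is a permutation of $T(\mathbf b)$, so $(V',\mathbf b)$ has the same law as $(V,\mathbf b)$. It has no fixed point, because $T(\mathbf b)$ is a stopping set. Therefore

$$V'-V=nb_i\quad\text{for an integer } n \text{ with } 0<|n|<L_i.$$

The triple $(V,V',n)$ determines $b_i$. It follows that

$$\begin{aligned}
\operatorname{Ent}(b_i\mid b_{<i})+\operatorname{Ent}(V\mid b_{<i},b_i)
&=\operatorname{Ent}(V,b_i\mid b_{<i})\\
&\le\operatorname{Ent}(V,V',n\mid b_{<i})\\
&\le2\operatorname{Ent}(V\mid b_{<i})+\log(2L_i).
\end{aligned}$$

Together with (4), this gives

$$2\Delta_{i-1}\le\Delta_i+\log(2L_i^2/p). \tag{5}$$

Iterate (5), using $L_i=2^iL$, $\sum_{i\ge1}2^{-i}=1$ and $\sum_{i\ge1}i2^{-i}=2$:

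$$\log\frac N{|D|}\le\Delta_0\le2^{-s}\log N+\log\frac{2L^2}{p}+4.$$

Rearranging proves the lemma. ∎

The observation that two points of a progression, together with their index difference, determine its step is the elementary bound in the arithmetic Kakeya problem [13, 14]. Gaining a factor of two from each added direction is also reminiscent of Bourgain's induction for sets containing planes [15]. Here the successor permutation makes the argument apply to every stopping set.

### 3.3. Blind Reconstruction

The coarse stage supplies the erasure set. Each bin of $b_0$ has at most $w^4$ slices. By (2), its entries are the coefficients of a polynomial $g$, and we observe $g(z_1),\dots,g(z_P)$. Given $b_0$, the points $z_1,\dots,z_P$ are independent and uniform on the unit circle.

For each bin, the decoder searches all sets of at most $P-1$ of its slices for a polynomial that matches these values. If it finds one, it accepts the coefficients. Otherwise it declares the whole bin erased. The next lemma is the familiar principle that one extra random measurement identifies a fixed sparse vector [16].

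**Lemma 2.** *Fix a polynomial $g$. Almost surely, every polynomial of degree less than $w^4$ with at most $P-1$ terms that agrees with $g$ at $z_1,\dots,z_P$ equals $g$.*

*Proof.* For linearly independent polynomials $g_1,\dots,g_m$ with $m\le P$, the determinant $\det(g_a(z_c))_{a,c\le m}$ is a nonzero polynomial in the $z_c$. It is therefore nonzero almost surely.

Fix a set of at most $P-1$ monomials. If $g$ is outside their span, apply this fact to the monomials together with $g$: no element of the span matches the data. If $g$ is in their span, apply it to the monomials alone: the match is unique. There are finitely many sets to consider. ∎

Fix a signal in $\mathcal B(K,\rho)$, and let $S\subseteq[N]$ index the slices that meet its bands. Then $S$ is a union of at most $K$ runs of consecutive integers. Its density $\alpha=|S|/N$ satisfies

$$\alpha\le\rho+2K/N\le\min(\rho+\epsilon,\,2\rho).$$

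Call a bin of $b_0$ *heavy* if it contains at least $P$ elements of $S$, and let $D$ be the union of the heavy bins.

By Lemma 2 and Fubini's theorem, almost surely the following holds for almost every $u$: all accepted coefficients are correct, and all erased slices lie in $D$. The set $D$ depends only on $S$ and $b_0$.

**Lemma 3.** *We have*

$$\frac{\mathbb E|D|}{N}\le\min\left(\frac{\rho}{\epsilon},\ \frac{7}{\epsilon^2w}\right).$$

*Proof.* There are at most $|S|/P$ heavy bins, so $|D|\le w^4|S|/P\le\rho N/\epsilon$. This is the first bound.

For the second, write $n_a$ for the number of elements of $S$ in bin $a$. Put $\gamma(d)=|S\cap(S-d)|$. Then

$$\sum_an_a^2=|S|+2\sum_{h=1}^{w^4}\gamma(hb_0),\qquad \sum_{d\ge1}\gamma(d)\le\frac{|S|^2}{2}.$$

The terms with $h\le w^2$ contribute at most $w^2N$ to the sum over $h$.

Since $S$ has at most $K$ runs, $|\gamma(d+1)-\gamma(d)|\le K$. Hence

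$$\gamma(hb_0)\le hK+\frac1h\sum_{c=0}^{h-1}\gamma(hb_0+c).$$

Put $\beta=N/w^4$. Averaging over the $\beta/w$ values of $b_0$ gives

$$\mathbb E\gamma(hb_0)\le hK+\frac{w}{h\beta}\sum_{h\beta\le d<h\beta(1+1/w)}\gamma(d).$$

A given $d$ occurs on the right only when $d/(\beta(1+1/w))<h\le d/\beta$. The sum of $1/h$ over such integers $h>w^2$ is at most

$$w^{-2}+\ln(1+1/w)\le w^{-2}+w^{-1}.$$

Thus each $\gamma(d)$ receives total weight at most $(1+1/w)/\beta$. Also $\sum_{h\le w^4}hK\le w^8K\le w^3N$. Consequently,

$$\mathbb E\sum_an_a^2\le N+2w^2N+2w^3N+(1+1/w)\alpha^2w^4N\le\alpha^2w^4N+6w^3N.$$

Since $\sum_an_a=\alpha N$ and $b_0\le(1+1/w)N/w^4$, expanding the square yields

$$\mathbb E\sum_a(n_a-\alpha w^4)^2\le7w^3N.$$

A heavy bin has $n_a-\alpha w^4\ge\epsilon w^4$ and contains at most $w^4$ slices. Therefore

$$\mathbb E|D|\le w^4\cdot\frac{7w^3N}{\epsilon^2w^8}=\frac{7N}{\epsilon^2w}.\qquad∎$$

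*Proof of Theorem 1.* Run the coarse decoder and then peel. Apart from an event of probability zero, reconstruction succeeds for almost every $u$ unless $D$ contains a stopping set.

The set $D$ is independent of $b_1,\dots,b_s$. Apply Lemma 1, and bound the minimum in Lemma 3 by the geometric mean of its two terms:

$$\mathbb P_F\le32L^2\left(\frac2\rho\right)^{1/2}\left(\frac{7\rho}{\epsilon^3w}\right)^{1/2}=32L^2\left(\frac{14}{\epsilon^3w}\right)^{1/2}.$$

This is at most $\delta$ for a choice $w=O(\epsilon^{-7}\delta^{-2})$. The total rate is at most

$$\frac{P(1+1/w)}{w^4}+\sum_{i=1}^s\frac2{L_i}\le\rho+3\epsilon+O(1/w),$$

which is at most $\rho+4\epsilon$ once $w$ is a large enough multiple of $1/\epsilon$. By (3), the number of channels is $s+P\le\log\Lambda+O(w^4)$.

Coarse bins have bounded size, so the first stage costs $O(N)$ operations. For peeling, maintain each bin's residual sum, its number of unknown entries, and the sum of their indices. Each slice updates $s$ bins once, for a total of $O(sN)$ operations. ∎

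For fixed $\rho$, we may let $\epsilon$ and $\delta$ decrease slowly with $K$. This gives $(1+o(1))\log_2\log K$ channels, total rate $\rho+o(1)$, and $\mathbb P_F\to0$.

## 4. HOW MANY CHANNELS ARE NECESSARY

The lower bounds allow arbitrary real rates, arbitrary dependence among the channels, and any measurable decoder.

**Theorem 2.** *Fix $r<1$. There is $K_0(r)$ such that the following holds for all $K\ge K_0(r)$ and all $\rho$. Suppose that a scheme with at most $M$ channels and total rate at most $r$ has $\mathbb P_F<1-2e^{-K^{1/3}}$. Then $q>(\Lambda-1)/2$, where*

- *(a) $q=2^M$ if the channels are plain;*
- *(b) $q=M+1$ if, in each draw, all channels have the same rate;*
- *(c) $q=\lceil2M/(1-r)\rceil^M$ for any piecewise continuously differentiable filters and any rates.*

Part (a) implies $M\ge\log_2\Lambda-2$. Together with Theorem 1, it proves the law stated in the introduction; the finitely many values $K<K_0(r)$ are absorbed in the constant.

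For fixed $\rho$, part (b) gives $M=\Omega(\log K)$, which applies in particular to the architecture of [6]. Part (c) gives

$$M\ge(1-o(1))\frac{\log\log K}{\log\log\log K}.$$

### 4.1. Null Patterns

A finite set $A\subseteq[0,r']$, where $r'<1$, is a *null pattern* of a bank if, for every $u\in(0,1-r')$, the system

$$\sum_{a\in A\cap\mathcal C}H_i(u+a)v_a=0
\quad\text{for every channel } i\text{ and every class }\mathcal C\in\mathbb R/B_i\mathbb Z \tag{6}$$

has a nonzero solution $\mathbf v$.

**Lemma 4.** *Let $r<r'<1$. Every bank with $M$ channels and total rate at most $r$ has a null pattern in $[0,r']$ with at most $\lceil M/(r'-r)\rceil^M$ points. For plain channels, $2^M$ points suffice. For a common rate, $M+1$ points suffice.*

*Proof.* For plain channels, expand

$$\prod_{i=1}^M\left(1-e^{j2\pi B_i(t-\tau_i)}\right)=\sum_{a\in A}v_ae^{j2\pi at}.$$

The set $A$ consists of subset sums of the rates, and $v_0=1$. The $i$th factor pairs terms whose frequencies differ by $B_i$, and each pair cancels in (6) for channel $i$.

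For a common rate $B$, take $A=\{0,B,\dots,MB\}$. Then (6) has $M$ equations in $M+1$ unknowns.

In general, let $c_i(A)$ count the classes modulo $B_i$ that meet $A$. It suffices to find $A$ with $\sum_ic_i(A)<|A|$. Put $m=\lceil M/(r'-r)\rceil$ and define

$$\mu(y)=\Big|\Big\{\mathbf n\in[m]^M:\sum_in_iB_i=y\Big\}\Big|,\qquad F_k=\{y:\mu(y)\ge k\},\quad k\ge1.$$

We have $\sum_k|F_k|=m^M$. Decreasing $n_i$ by one is an injection on the vectors with $n_i\ge1$, so

$$\sum_k|F_k\setminus(F_k+B_i)|=\sum_y\big(\mu(y)-\mu(y-B_i)\big)_+\le m^{M-1}.$$

For $y\in\mathbb R$, let $A_{k,y}=F_k\cap[y,y+r')$. The least element of $A_{k,y}$ in any class modulo $B_i$ lies either in $F_k\setminus(F_k+B_i)$ or in $[y,y+B_i)$. Hence

$$\sum_k\int_{\mathbb R}\sum_ic_i(A_{k,y})\,dy
\le\left(\frac{r'M}{m}+r\right)m^M
<r'm^M
=\sum_k\int_{\mathbb R}|A_{k,y}|\,dy.$$

Some $A_{k,y}$ therefore has the required property. It has at most $m^M$ points, and we translate it into $[0,r']$. ∎

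**Lemma 5.** *Let $A\subseteq[0,r']$ be a null pattern. For every nonempty open interval $I\subseteq(0,1-r')$, there is a nonzero continuously differentiable spectrum $Z$, compactly supported in $I+A$, whose samples all vanish.*

*Proof.* Shrink $I$ so that the intervals $I+a$ are disjoint and every coefficient in (6) is continuously differentiable on $I$. Shrink it again, around a point of maximal rank, so that a fixed minor of that size stays nonzero. Cramer's rule then gives a continuously differentiable, nowhere zero solution $\mathbf v(u)$.

Take a nonzero smooth function $\phi$ compactly supported in $I$, and set $Z(u+a)=\phi(u)v_a(u)$. The $n$th sample in channel $i$ is

$$\int_I\phi(u)\sum_{a\in A}H_i(u+a)v_a(u)e^{j2\pi(u+a)n/B_i}\,du.$$

The exponential is constant as $a$ ranges over a class modulo $B_i$. The integrand thus vanishes by (6). ∎

### 4.2. A Signal That Defeats Most Draws

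*Proof of Theorem 2.* Suppose that $q\le(\Lambda-1)/2$, and put $r'=(1+r)/2$. By Lemma 4, every draw of the bank has a null pattern in $[0,r']$ with at most $q$ points.

Divide $[0,1)$ into $K$ equal half-open cells. Select each independently with probability $\rho/2$, and let $\Omega$ be their union. Independently, let $W$ be a complex Brownian motion on $[0,1]$. We test the scheme on the random spectrum $X=\mathbf 1_\Omega W$.

Fix a draw of the bank, with null pattern $A$. Put

$$A'=\{\lfloor Ka\rfloor:a\in A\},\qquad n=\lfloor(1-r')K\rfloor.$$

The translates $l+A'$, for $l\in[n]$, are sets of cell indices. Each meets at most $q^2$ of these translates, including itself. We can therefore choose at least $n/q^2$ disjoint ones.

Each translate is fully selected with probability at least $(\rho/2)^q\ge K^{-1/2}$. Since $q\le\log K$, the probability that none is fully selected is at most

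$$\exp\left(-\frac{n}{K^{1/2}\log^2K}\right)\le e^{-K^{1/3}}$$

for $K\ge K_0(r)$.

Suppose that $l+A'$ is fully selected. For a short interval $I=(l/K,\,l/K+\eta)$, we have $I+A\subseteq\Omega$. Lemma 5 supplies a nonzero spectrum $Z$ supported in $\Omega$ with zero samples.

Fix $\Omega$, and let $\mathcal G$ be the set of paths $W$ for which decoding is correct. The sets $\mathcal G+\lambda Z$, for $\lambda\in\mathbb R$, are pairwise disjoint, since two distinct signals with the same samples cannot both be decoded correctly. Hence some of these translates have Wiener measure zero.

The Cameron–Martin theorem [17] implies that translation by a continuously differentiable function vanishing at the origin preserves the null sets of Wiener measure. Thus $\mathcal G$ itself has measure zero.

For every draw of the bank, the probability of success over $(\Omega,W)$ is consequently at most $e^{-K^{1/3}}$. By Markov's inequality, $|\Omega|\le\rho$ with probability at least $1/2$, and in that case the signal belongs to $\mathcal B(K,\rho)$. By Fubini's theorem, some fixed signal in $\mathcal B(K,\rho)$ is recovered with probability at most $2e^{-K^{1/3}}$. This contradicts the hypothesis. ∎

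The same argument shows that the rate in Theorem 1 cannot be pushed below $\rho$. If $r<\rho$, choose $r<r'<\rho$ and take $\Omega=[0,\rho)$. Every bank then has a null spectrum of the above kind inside $\Omega$, so $\mathbb P_F=1$.

Randomization is also essential. If $2^M\le K$, Lemmas 4 and 5 give every sub-Nyquist plain bank a nonzero signal in $\mathcal B(K,\rho)$ with zero samples. A single such bank that recovers all signals therefore needs $M>\log_2K$.

## 5. CLOSING REMARKS

For plain channels, the channel count is determined up to an additive constant. For general filters, at fixed occupancy, Theorems 1 and 2 leave a gap of order $\log\log\log K$ as a multiplicative factor, which we have not closed. Improving the factor two in (5) by using more points from each bin leads to sum-difference inequalities of the kind studied in [13, 14].

Our result is asymptotic and assumes exact arithmetic on noiseless samples. The additive constant is polynomial in $1/\epsilon$ and $1/\delta$, and the coarse search is exponential in that constant. The operation count excludes the Fourier transforms that produce (2). The failure probability is fixed or slowly vanishing, whereas that of [6] decays inversely with the number of slices. How much of the saving in channels survives noise remains open.
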